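\documentclass[12pt,a4paper]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{geometry}

\def\ZZ{{\mathbb{Z}}}
\def\QQ{{\mathbb{Q}}}
\def\KK{{\mathbb{K}}}
\numberwithin{equation}{section}
\newcommand{\ncrank}{\mathop{\rm nc\mbox{-}rank}}
\DeclareMathOperator{\vol}{vol}

\newtheorem{Thm}{Theorem}[section]
\newtheorem{Prop}[Thm]{Proposition}
\newtheorem{Lem}[Thm]{Lemma}
\newtheorem{Cor}[Thm]{Corollary}
\theoremstyle{definition}
\newtheorem{Rem}[Thm]{Remark}

\title{Computing the nc-rank via insertion of subspaces into a chain}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short and elementary proof that the noncommutative rank (nc-rank) of
\[
A = A_1x_1 + A_2x_2 + \cdots + A_mx_m \qquad (A_i \in \KK^{n\times n})
\]
is computable in deterministic polynomial time over every field $\KK$.
The algorithm keeps one chain of subspaces and repeats the update
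$F_k \leftarrow F_k + (F_{k-1}\cap E)$, where $E$ runs cyclically through
$2m$ fixed subspaces. It finds the nc-rank and an optimal shrunk subspace
in $O(m^3n^6)$ arithmetic operations. Both its correctness and its polynomial
bit complexity over $\QQ$ come from one telescoping inequality for
submodular functions.
\end{abstract}

\section{Introduction}

Let $\KK$ be a field and let $A_1,\ldots,A_m \in \KK^{n\times n}$.
This paper concerns the rank of the {\em linear symbolic matrix}
\begin{equation}\label{eqn:A}
A = A_1x_1 + A_2x_2 + \cdots + A_mx_m .
\end{equation}
For commuting variables $x_i$, finding this rank is Edmonds'
problem~\cite{Edmonds}. For noncommuting variables, the rank is taken over the
free skew field; it is called the {\em nc-rank} and written $\ncrank A$.
The basic algorithmic fact about it is the following.

\begin{Thm}[\cite{GGOW,HH,IQS}]\label{thm:known}
There is a deterministic polynomial time algorithm for $\ncrank A$.
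\end{Thm}

Several proofs are known. Garg, Gurvits, Oliveira, and Wigderson~\cite{GGOW}
treated $\KK=\QQ$ by operator scaling, through a lower bound on the capacity
and an analysis of rounding errors. Franks, Soma, and Goemans~\cite{FSG}
extended that method so that it also finds a shrunk subspace.
Ivanyos, Qiao, and Subrahmanyam~\cite{IQS} treated all fields, using blow-ups,
Wong sequences, and a regularity lemma based on division algebras.

Hamada and Hirai~\cite{HH} gave an algorithm that needs no extension of the
field. It is a proximal point method on the orthoscheme complex of a modular
lattice. The proof uses the CAT(0) property of this complex, a convergence
theorem on CAT(0) spaces, and a computation of resolvents. The size of the
numbers is not bounded there, so that $\KK=\QQ$ is handled by a second,
$p$-adic algorithm.

Recently, Chatterjee, Ghosh, Gurjar, Raj, and Thierauf~\cite{CGGRT} placed
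bipartite matching and the nc-rank in NC by a polynomial method coming from
subspace designs; Kopparty and Saraf~\cite{KS} gave a streamlined variant of
their matching criterion. These arguments rest on Wronskian tests for linear
independence. Such a test requires an element of large multiplicative order
(in the folded version), or zero or large characteristic (in the classical one).

Our contribution is a proof of Theorem~\ref{thm:known} that uses none of these
tools. We obtain the theorem in the following form, where
$A(U) := A_1U + \cdots + A_mU$ for a subspace $U \subseteq \KK^n$.

\begin{Thm}\label{thm:main}
There is a deterministic algorithm that, over any field $\KK$, computes
$\ncrank A$ and a subspace $U\subseteq\KK^n$ maximizing
\[
\delta(U) := \dim U - \dim A(U)
\]
in $O(m^3n^6)$ arithmetic operations and zero tests in $\KK$.
For $\KK=\QQ$, the same algorithm runs in time polynomial in the bit-length
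of the input.
\end{Thm}

\paragraph{Outline.}
Like \cite{HH}, we start from the formula of Fortin and Reutenauer.

\begin{Thm}[\cite{FR}]\label{thm:FR}
The nc-rank of $A$ is the minimum of $2n-r-s$ over all $r,s$ such that
$SAS'$ has an $r\times s$ zero submatrix for some $S,S'\in GL_n(\KK)$.
\end{Thm}

Such a submatrix amounts to a pair of subspaces $X,U\subseteq \KK^n$ of
dimensions $r,s$ with $x^\top A_iu=0$ for all $x\in X$, $u\in U$, and $i$.
For given $U$, the largest such $X$ is $A(U)^\perp$, of dimension
$n-\dim A(U)$. Hence
\begin{equation}\label{eqn:FR}
\ncrank A = n - \max_U \delta(U).
\end{equation}
A maximizer $U$ is called an optimal {\em shrunk subspace}. It gives the optimal
solution $(A(U)^\perp,U)$ of the maximum vanishing subspace problem (MVSP)
solved in~\cite{HH}.

We first replace the matrices by their graphs. This turns the maximization of
$\delta$ into that of $\sum_j \dim(W\cap E_j)-m\dim W$ over subspaces $W$, for
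explicit subspaces $E_1,\ldots,E_{2m}$ of $\KK^{2n}$. We then insert the $E_j$
into a chain by uncrossing, $8m^2n^2$ times each, and return the best subspace
seen in the chain. Uncrossing does not increase the sum of the values of a
submodular function. We apply this fact to three functions:
\begin{itemize}
\item $X\mapsto-\dim(X\cap W)$, for an optimal $W$, shows that the chain grows
fast.
\item $X\mapsto\dim X$ shows that it can grow this fast only if one of its own
members is optimal at some time.
\item The logarithmic height of $X$, for $\KK=\QQ$, shows that the numbers stay
short.
\end{itemize}
Beyond textbook algebra, we quote only Theorem~\ref{thm:FR}, which serves to
state the problem in terms of subspaces, and the polynomial bit complexity of
Gaussian elimination. The algorithm makes $16m^3n^2$ insertions, compared with
the $O(n^{12}m^5\log nm)$ proximal steps of~\cite{HH}. It is sequential, and we
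do not recover the NC bound of~\cite{CGGRT}.

\paragraph{Organization.}
Section~\ref{sec:pre} defines insertion and proves the telescoping inequality.
Section~\ref{sec:algorithm} states the algorithm and proves
Theorem~\ref{thm:main} in the arithmetic model.
Section~\ref{sec:height} bounds the bit-length over $\QQ$.

\paragraph{Origins of the method.}
The idea of moving a weighted chain of subspaces by one term of the objective
at a time is due to Hamada and Hirai~\cite{HH}. The closest work is that of
Hirai~\cite{Hirai26} on fractional subspace packing, a linear program with
constraints $\sum_j \lambda_j\dim(E_j\cap W)\le\dim W$. He applies to it an
incremental subgradient method for horospherically convex optimization; for
this method see Goodwin, Lewis, L\'opez-Acedo, and Nicolae~\cite{GLLN}.
Our insertion can be read as a step of this kind with constant step size. It is
also a special case of the sum of two filtrations; see Cornut~\cite{Cornut}.
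So the step itself is not new. What we add is the exact analysis by counting
dimensions, and the observation that the same inequality controls the
bit-length. Squeezing a potential between two growth rates follows the pattern
of the perceptron convergence proof. Encoding linear maps by their graphs is
classical~\cite{GP}. The submodularity of the height is due to
Schmidt~\cite{Schmidt} and to Struppeck and Vaaler~\cite{SV}; we include its
short proof.

\section{Preliminaries}\label{sec:pre}

Let ${\cal L}$ be the set of all subspaces of $\KK^N$. The zero subspace is
written $0$.

\subsection{Submodular functions}

A real-valued function $f$ on ${\cal L}$ is {\em submodular} if
\[
f(X+Y)+f(X\cap Y)\le f(X)+f(Y) \quad (X,Y\in{\cal L}).
\]
The function $\dim$ satisfies this with equality. For each $W\in{\cal L}$, the
function $X\mapsto-\dim(X\cap W)$ is also submodular: since $(X+Y)\cap W$
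contains $(X\cap W)+(Y\cap W)$, we have
\[
\dim((X+Y)\cap W)\ge\dim(X\cap W)+\dim(Y\cap W)-\dim(X\cap Y\cap W).
\]

\subsection{Insertion into a chain}

By a {\em chain} we mean a sequence $F=(F_k)_{k\ge0}$ of subspaces such that
\[
\KK^N=F_0\supseteq F_1\supseteq F_2\supseteq\cdots
\]
and $F_k=0$ for all large $k$. Repetitions are allowed. The {\em trivial chain}
is $(\KK^N,0,0,\ldots)$. The {\em insertion} of $E\in{\cal L}$ replaces $F$ by
the sequence $F'$ with $F'_0:=\KK^N$ and
\begin{equation}\label{eqn:insert}
F'_k := F_k+(F_{k-1}\cap E) \quad (k\ge1).
\end{equation}
We have $F'_{k+1}\subseteq F_k\subseteq F'_k$ for all $k\ge 0$. Thus $F'$ is a
chain, and an insertion can only enlarge the $k$-th member.

\begin{Lem}\label{lem:key}
Let $f$ be submodular with $f(0)=0$, and let $F'$ be obtained from $F$ by
inserting $E$. Then, for every $k\ge0$,
\[
\sum_{\ell>k}f(F'_\ell)\le\sum_{\ell>k}f(F_\ell)+f(F_k\cap E).
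\]
\end{Lem}
\begin{proof}
The subspaces $F_\ell$ and $F_{\ell-1}\cap E$ have sum $F'_\ell$ and
intersection $F_\ell\cap E$. Hence
\[
f(F'_\ell)\le f(F_\ell)+f(F_{\ell-1}\cap E)-f(F_\ell\cap E).
\]
Sum over $\ell>k$; all terms vanish for large $\ell$.
\end{proof}

Repeated use of the case $k=0$, where $F_0\cap E=E$, gives:

\begin{Cor}\label{cor:key}
Let $f$ be as above, and let $F$ be obtained from the trivial chain by inserting
$X_1,\ldots,X_r$. Then $\sum_{\ell>0}f(F_\ell)\le f(X_1)+\cdots+f(X_r)$.
\end{Cor}

\section{Algorithm}\label{sec:algorithm}

\subsection{Nc-rank is incidence maximization}

Given a list $E_1,\ldots,E_q\in{\cal L}$ and a positive integer $c$, consider
the {\em incidence maximization} problem
\begin{eqnarray*}
{\rm IM}:\quad {\rm Max.} && g(W):=\sum_{j=1}^q\dim(W\cap E_j)-c\dim W\\
{\rm s.t.} && W\in{\cal L}.
\end{eqnarray*}
To a matrix $A$ as in (\ref{eqn:A}) we attach an instance with $N=2n$, $q=2m$,
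and $c=m$. Let $A_0$ be the zero matrix. The list consists of the $m+1$ graphs
\[
\{(u,A_iu)\mid u\in\KK^n\}\quad(i=0,1,\ldots,m)
\]
and $m-1$ copies of $0\times\KK^n$. For a subspace $W\subseteq\KK^n\times\KK^n$, put
\[
U_W:=\{u\in\KK^n\mid (u,A_iu)\in W\mbox{ for }i=0,1,\ldots,m\}.
\]

\begin{Prop}\label{prop:reduction}
If $W$ maximizes $g$ in this instance, then $U_W$ maximizes $\delta$ and
$\ncrank A=n-g(W)$.
\end{Prop}
\begin{proof}
For an arbitrary subspace $W$, let $P$ be its projection to the first factor,
and let
\[
V:=\{v\mid(0,v)\in W\},\qquad P_i:=\{u\mid(u,A_iu)\in W\}\subseteq P.
\]
Since $\dim W=\dim P+\dim V$, we have
\begin{align*}
g(W)&=\sum_{i=0}^m\dim P_i+(m-1)\dim V-m(\dim P+\dim V)\\
&=\dim P-\sum_{i=0}^m(\dim P-\dim P_i)-\dim V.
\end{align*}
The last sum is at least the codimension of $U_W=\bigcap_iP_i$ in $P$.
Also $A(U_W)\subseteq V$, because $(0,A_iu)=(u,A_iu)-(u,A_0u)\in W$ for
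$u\in U_W$. Hence $g(W)\le\delta(U_W)$.

Conversely, given $U$, the subspace $W=U\times A(U)$ has $P=P_i=U$ and $V=A(U)$,
so $g(W)=\delta(U)$. Thus $\max g=\max\delta$, and $W\mapsto U_W$ sends
maximizers to maximizers. Now apply (\ref{eqn:FR}).
\end{proof}

\subsection{Cyclic insertion algorithm}

The following algorithm takes any instance of IM.

\begin{description}
\item[Algorithm: Cyclic Insertion]
\item[0:] Let $F^0$ be the trivial chain, and let $T:=2c^2N^2$.
\item[1:] For $t=1,\ldots,T$, obtain $F^t$ from $F^{t-1}$ by inserting
$E_1,\ldots,E_q$ in turn.
\item[2:] Among all members of $F^1,\ldots,F^T$, output one with the largest
value of $g$.
\end{description}

\begin{Thm}\label{thm:correct}
The output of {\bf Cyclic Insertion} is an optimal solution of IM.
\end{Thm}
\begin{proof}
Let $\beta$ be the value of the output, and let $W$ be an optimal solution.
Let $L:=2c^2N$, so that $T=NL$. Define tail sums and a potential by
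\[
s_t(k):=\sum_{\ell>k}\dim F^t_\ell,\qquad
\Phi_t:=\sum_{k=0}^{L-1}s_t(ct+k).
\]
Note that $\Phi_0=0$.

First we bound $\Phi_T$ from below. Corollary~\ref{cor:key} with
$f(X)=-\dim(X\cap W)$ gives
\[
\sum_{\ell>0}\dim(F^T_\ell\cap W)\ge T\sum_{j=1}^q\dim(E_j\cap W)
=Tg(W)+cT\dim W.
\]
On the left, each of the first $cT+k$ terms is at most $\dim W$, and the
remaining terms add up to at most $s_T(cT+k)$. So
$s_T(cT+k)\ge Tg(W)-kN$. Summing over $k=0,\ldots,L-1$, we get
\begin{equation}\label{eqn:lower}
\Phi_T\ge LTg(W)-NL(L-1)/2>LT\,(g(W)-1/2).
\end{equation}

Next we bound $\Phi_T$ from above. Fix $t\in\{1,\ldots,T\}$ and write
$d_k:=\dim F^t_k$. Throughout round $t$, the $k$-th member of the current chain
is contained in $F^t_k$. Lemma~\ref{lem:key} with $f=\dim$, applied to the $q$
insertions of this round, therefore gives
\[
s_t(k)-s_{t-1}(k)\le\sum_{j=1}^q\dim(F^t_k\cap E_j)=g(F^t_k)+cd_k\le\beta+cd_k.
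\]
Moreover $s_t(k)-s_t(k+c)=d_{k+1}+\cdots+d_{k+c}\ge cd_{k+c}$. Subtracting,
\begin{equation}\label{eqn:step}
s_t(k+c)-s_{t-1}(k)\le\beta+c\,(d_k-d_{k+c})\quad(k\ge0).
\end{equation}
The differences $d_k-d_{k+c}$ are nonnegative, and their sum over all $k\ge0$ is
$d_0+\cdots+d_{c-1}\le cN$. Summing (\ref{eqn:step}) over
$k=c(t-1),\ldots,c(t-1)+L-1$ thus yields
$\Phi_t-\Phi_{t-1}\le L\beta+c^2N=L(\beta+1/2)$. Hence
\begin{equation}\label{eqn:upper}
\Phi_T\le LT\,(\beta+1/2).
\end{equation}

By (\ref{eqn:lower}) and (\ref{eqn:upper}), we have $g(W)<\beta+1$. Both $g(W)$
and $\beta$ are integers, so $\beta\ge g(W)$.
\end{proof}

\paragraph{Proof of Theorem~\ref{thm:main} (arithmetic complexity).}
Run the algorithm on the instance attached to $A$, and let $W$ be its output.
By Theorem~\ref{thm:correct} and Proposition~\ref{prop:reduction}, it is correct
to return $n-g(W)$ and $U_W$.

We store a subspace by its reduced echelon basis, so that a sum or an
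intersection costs $O(n^3)$ operations by Gaussian elimination. A chain has at
most $N+1$ distinct members; we store each once, with the interval of indices
where it occurs. The pair $(F_{k-1},F_k)$ in (\ref{eqn:insert}) takes at most
$2N+1$ values, each on an interval of indices. Thus one round, including the
evaluation of $g$ on the members of $F^t$, needs $O(qN)=O(mn)$ sums and
intersections. There are $T=8m^2n^2$ rounds, for a total of $O(m^3n^6)$
operations. Finally, $U_W$ is the solution space of $O(mn)$ linear equations in
$n$ unknowns, and is found in $O(mn^3)$ operations. \qed

\begin{Rem}[Modular lattices]
The proof of Theorem~\ref{thm:correct} uses only lattice operations and the
dimension formula. It is therefore valid in any modular lattice of rank $N$,
with the rank function in place of $\dim$. It also shows that IM has an optimal
solution in the sublattice generated by $0$, $\KK^N$, and the $E_j$; compare
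Valdimarsson's theorem~\cite{Valdimarsson} that the Brascamp--Lieb conditions
need only be tested on the lattice generated by the kernels.
\end{Rem}

\section{A height bound for nc-rank over $\QQ$}\label{sec:height}

Let $\KK=\QQ$. We show that the subspaces in the algorithm have short bases.

For a matrix $B$ with linearly independent columns, let
$\vol(B):=\sqrt{\det B^\top B}$; the empty matrix has volume $1$.
We use two standard descriptions of this number.
\begin{itemize}
\item[(V1)] $\vol(B)^2$ is the sum of the squares of the maximal minors of $B$
(Cauchy--Binet).
\item[(V2)] $\vol(B)$ is the product, over the columns of $B$, of the Euclidean
distance from the column to the span of the preceding ones (Gram--Schmidt).
\end{itemize}
The {\em (logarithmic) height} of a subspace $X\subseteq\QQ^N$ is
$h(X):=\log_2\vol(B)$, where the columns of $B$ form a $\ZZ$-basis of
$X\cap\ZZ^N$. Any basis of $X$ made of integer vectors has the form $B'=BM$ with
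$M$ a nonsingular integer matrix. Then $\vol(B')=|\det M|\vol(B)$, and so
\begin{equation}\label{eqn:anybasis}
h(X)\le\log_2\vol(B').
\end{equation}
In particular $h(X)$ does not depend on the choice of $B$. We have $h(0)=0$, and
$h\ge0$ by (V1).

\begin{Lem}\label{lem:height}
\begin{itemize}
\item[{\rm (1)}] {\rm \cite{Schmidt,SV}} The height $h$ is submodular.
\item[{\rm (2)}] Each entry of the reduced echelon basis of $X$ is a quotient of
two integers of absolute value at most $2^{h(X)}$.
\end{itemize}
\end{Lem}
\begin{proof}
(1). Let $C$ be a $\ZZ$-basis of $X\cap Y\cap\ZZ^N$. The quotients of
$X\cap\ZZ^N$ and $Y\cap\ZZ^N$ by this group are finitely generated and
torsion-free, hence free. So $C$ extends to $\ZZ$-bases $(C\ P)$ of
$X\cap\ZZ^N$ and $(C\ Q)$ of $Y\cap\ZZ^N$. The columns of $(C\ P\ Q)$ are integer
vectors and form a basis of $X+Y$. The distance to a subspace does not increase
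when the subspace is enlarged, so (V2) gives
\[
\frac{\vol(C\ P\ Q)}{\vol(C\ P)}\le\frac{\vol(C\ Q)}{\vol(C)}.
\]
Taking logarithms and using (\ref{eqn:anybasis}), we obtain
$h(X+Y)-h(X)\le h(Y)-h(X\cap Y)$.

(2). Let $B$ be a $\ZZ$-basis of $X\cap\ZZ^N$. The reduced (column) echelon
basis is $BB_I^{-1}$, where $B_I$ is the square submatrix of $B$ on the pivot
rows. By Cramer's rule, each nonzero entry is, up to sign, a quotient of two
maximal minors of $B$. Apply (V1).
\end{proof}

Multiplying $A$ by a common denominator leaves $\delta$ unchanged and increases
the input length only polynomially. So we may assume that the entries of the
$A_i$ are integers of absolute value at most $D$, where $D\ge1$.

\begin{Prop}\label{prop:bits}
In the run of {\bf Cyclic Insertion} on the instance attached to $A$, every
member of the chain has height at most $16m^3n^3\log_2(2nD)$ after every
insertion.
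\end{Prop}
\begin{proof}
Each $E_j$ has a basis of $n$ integer vectors of length at most
$\sqrt{1+nD^2}\le2nD$. By (\ref{eqn:anybasis}) and (V2), we have
$h(E_j)\le n\log_2(2nD)$. The current chain $F$ results from at most
$qT=16m^3n^2$ insertions. Corollary~\ref{cor:key} with $f=h$ gives
\[
\sum_{\ell>0}h(F_\ell)\le16m^3n^3\log_2(2nD).
\]
Every term on the left is nonnegative, and $h(F_0)=0$.
\end{proof}

\paragraph{Proof of Theorem~\ref{thm:main} (bit complexity).}
By Proposition~\ref{prop:bits} and Lemma~\ref{lem:height}~(2), all stored bases
of chain members have entries of bit-length $O(m^3n^3\log(2nD))$. Each new member
in (\ref{eqn:insert}), each number $\dim(F^t_k\cap E_j)$, and the final subspace
$U_W$ is obtained from these bases and the input by a constant number of
Gaussian eliminations. Gaussian elimination over $\QQ$ takes time polynomial in
the bit-length of its input~\cite{Edmonds}; see also
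\cite[Section 3.3]{Schrijver}. There are polynomially many such computations,
so the whole algorithm runs in polynomial time. \qed

\begin{thebibliography}{99}
\small

\bibitem{CGGRT}
A. Chatterjee, S. Ghosh, R. Gurjar, R. Raj, and T. Thierauf,
Bipartite matching is in NC. ECCC Report TR26-100, 2026.

\bibitem{Cornut}
C. Cornut,
On Harder--Narasimhan filtrations and their compatibility with tensor products.
arXiv:1703.08047, 2017.

\bibitem{Edmonds}
J. Edmonds,
Systems of distinct representatives and linear algebra.
{\em Journal of Research of the National Bureau of Standards} {\bf 71B} (1967),
241--245.

\bibitem{FR}
M. Fortin and C. Reutenauer,
Commutative/noncommutative rank of linear matrices and subspaces of matrices of
low rank.
{\em S\'eminaire Lotharingien de Combinatoire} {\bf 52} (2004), B52f.

\bibitem{FSG}
C. Franks, T. Soma, and M. X. Goemans,
Shrunk subspaces via operator Sinkhorn iteration. arXiv:2207.08311, 2022.

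\bibitem{GGOW}
A. Garg, L. Gurvits, R. Oliveira, and A. Wigderson,
Operator scaling: theory and applications.
{\em Foundations of Computational Mathematics} {\bf 20} (2020), 223--290.

\bibitem{GP}
I. M. Gelfand and V. A. Ponomarev,
Problems of linear algebra and classification of quadruples of subspaces in a
finite-dimensional vector space.
In {\em Hilbert Space Operators and Operator Algebras},
North-Holland, Amsterdam, 1972, 163--237.

\bibitem{GLLN}
A. Goodwin, A. S. Lewis, G. L\'opez-Acedo, and A. Nicolae,
Stochastic and incremental subgradient methods for convex optimization on
Hadamard spaces. arXiv:2412.06730, 2024 (revised 2026).

\bibitem{HH}
M. Hamada and H. Hirai,
Computing the nc-rank via discrete convex optimization on CAT(0) spaces.
{\em SIAM Journal on Applied Algebra and Geometry} {\bf 5} (2021), 455--478.
arXiv:2012.13651.

\bibitem{Hirai26}
H. Hirai,
Horospherically convex optimization for fractional subspace packing and its
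applications. arXiv:2608.13972, 2026.

\bibitem{IQS}
G. Ivanyos, Y. Qiao, and K. V. Subrahmanyam,
Constructive non-commutative rank computation is in deterministic polynomial
time. {\em Computational Complexity} {\bf 27} (2018), 561--593.

\bibitem{KS}
S. Kopparty and S. Saraf,
On the CGGRT criterion for detecting bipartite perfect matchings in NC.
arXiv:2607.15554, 2026.

\bibitem{Schmidt}
W. M. Schmidt,
{\em Diophantine Approximations and Diophantine Equations}.
Lecture Notes in Mathematics 1467, Springer, Berlin, 1991.

\bibitem{Schrijver}
A. Schrijver,
{\em Theory of Linear and Integer Programming}. Wiley, Chichester, 1986.

\bibitem{SV}
T. Struppeck and J. D. Vaaler,
Inequalities for heights of algebraic subspaces and the Thue--Siegel principle.
In {\em Analytic Number Theory}, Progress in Mathematics 85,
Birkh\"auser, Boston, 1990, 493--528.

\bibitem{Valdimarsson}
S. I. Valdimarsson,
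The Brascamp--Lieb polyhedron.
{\em Canadian Journal of Mathematics} {\bf 62} (2010), 870--888.

\end{thebibliography}
\end{document}
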